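# An Approximation Scheme for Universal Facility Location with Arbitrary Costs in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg, Khandekar and Kumar [20] obtained a $7+\epsilon$ approximation for universal facility location with non-decreasing costs. Their main operation is a dynamic program that reroutes demand through one or two pivots. For graphs excluding a fixed minor, Cohen-Addad, Le, Pilipczuk and Pilipczuk [10] gave quasi-polynomial approximation schemes for capacitated facility location and capacitated $k$-median, and left polynomial time open.

We show that, on these graphs, a recursive pivot computation gives a deterministic $1+\epsilon$ approximation in time $n^{O(1/\epsilon)}D^{O(1)}$, where demands are integers with total $D$. The cost of a facility may be any non-negative function of its load, monotone or not. The load may consist of a fixed number of types of demand, and the number of facilities used may be limited. No constraint is violated, and the error is at most $\epsilon$ times the optimal solution's service cost. For unit demands in minor-free graphs, this gives polynomial-time approximation schemes for $k$-median and facility location with non-uniform hard capacities and lower bounds, and for fair $k$-median with a fixed number of groups.

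## 1 Problem Definitions

### 1.1 Universal Facility Location with Arbitrary Costs

The input is a graph $H_0$ with $n\ge2$ vertices, non-negative edge lengths and no $K_r$ minor, where $r\ge4$. Let $c_{ij}$ be the distance between $i$ and $j$. There are $m$ types of demand. Vertex $j$ has an integer demand $d_j^t\ge0$ of type $t$, and $D\ge1$ is the sum of all demands.

Vertex $i$ has a cost function $G_i:\{0,\dots,D\}^m\to\mathbb Q_{\ge0}\cup\{\infty\}$, about which nothing is assumed. At a vertex without a facility, $G_i$ is zero at $0$ and infinite elsewhere. Given $k$, the problem is

$$
\begin{array}{lll}
\text{minimize} & \sum_i G_i(u_i)+\sum_{i,j,t}c_{ij}x^t_{ij} &\\
\text{subject to} & \sum_i x^t_{ij}=d^t_j & \forall j,t\\
& \sum_j x^t_{ij}=u^t_i & \forall i,t\\
& |\{i: u_i\ne0\}|\le k &\\
& x^t_{ij}\in\mathbb Z_{\ge0} & \forall i,j,t.
\end{array}
$$

The two terms of the objective are the facility cost $C_f(S)$ and the service cost $C_s(S)$ of a solution $S$. A solution is *feasible* if its cost is finite.

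Throughout, $r$ and $m$ are fixed, and hidden constants may depend on them. Running times omit a polynomial in the bit length of the costs. Some dependence on $D$ is needed, since with binary demands feasibility alone contains Subset Sum.

### 1.2 Special Cases

With one type, $k=n$ and non-decreasing $G_i$, this is the problem of Mahdian and Pál [17] with integer loads. Setting $G_i(0)=0$, $G_i(u)=f_i$ for $L_i\le u\le U_i$, and $G_i(u)=\infty$ otherwise gives lower bounds and hard capacities. Taking $f_i=0$ gives the corresponding $k$-median problems. With several types, infinite costs can enforce any rule on the composition of a cluster, as in fair $k$-median.

In general metrics, the non-decreasing case has a $5+\epsilon$ approximation [3] and, unless P = NP, no approximation scheme [13]. Our result does not improve the ratio for general metrics.

Without capacities, polynomial-time schemes are known for $k$-median in minor-free graphs [9] and for facility location in planar graphs [11]. With uniform capacities, one is known for $k$-median in the Euclidean plane [8].

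The schemes of [10] embed the graph into one of polylogarithmic treewidth. The width was reduced in [6], and Le [15] recently brought it to $O(\epsilon^{-1}\log n)$. This gives polynomial time for problems solvable in time single-exponential in the width. With capacities, however, the dynamic program records an amount of demand at each vertex of a bag, and it remains quasi-polynomial.

We describe the demand crossing the boundary of a subproblem with $O(\epsilon^{-1}\log n+\log D)$ *bits*, while keeping every load exact. The main tool is a separator theorem that bounds the length of this description. The algorithm returns a solution of cost at most $C_f(S^*)+(1+\epsilon)C_s(S^*)$ for every feasible $S^*$ (Theorem 3.8).

## 2 Algorithm

The table that implements the pivot operations of [17, 20] never uses the monotonicity of $G_i$. We use a table of the same kind, with logarithmically many pivots for each cut of a recursive decomposition. Fix $0<\epsilon\le1$.

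**Preprocessing.** Guess the largest length $L$ of an edge used by $S^*$, with $L=0$ if there is none, and delete all longer edges. If $L>0$, round lengths down to multiples of $\epsilon L/(nD)$ and take this as the unit. Contract the edges of length zero, discard loops, and keep the shortest edge of each parallel class. Then subdivide all edges into unit edges.

The resulting graph $H$ has no $K_r$ minor and has $N=(nD/\epsilon)^{O(1)}$ vertices. Those that come from $H_0$ are called *depots*. A depot $v$ holds several original vertices, with total demand $d_v$. A knapsack computation gives the least cost $G_v(u,k')$ of serving load $u$ there with $k'$ facilities.

We assume that $H$ is connected. Otherwise we treat its components separately and divide $k$ among them by another knapsack computation. Put
$$w=\lceil c_0(\epsilon^{-1}\log n+\log (DN))\rceil$$
for a sufficiently large constant $c_0$.

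**Operations.** A *pivot tree* is a rooted tree of pivots. Each pivot $p$ is located at a vertex of $H$ and has a *scale* $\tau_p$. Scales are integer powers, possibly negative, of a constant $\Lambda$ that is a power of two. A child has $1/\Lambda$ times the scale of its parent, and each pivot $p$ is at distance $O(\tau_p)$ from its parent.

A *piece* consists of a set of depots, a set of *terminals* located at vertices of $H$, and non-negative weights on the edge set $E$ of $H$. Every piece uses the whole graph $H$. For edge weights $\psi$, let $\psi(E)$ be their sum. There are three operations.

- $\mathtt{Cut}(\phi,\nu)$: The input is a set of edge weights $\phi$ and a probability measure $\nu$ on the vertices with $\nu(v)\le1/2$ for all $v$. The output is a partition $(A,B)$ of the vertices and a pivot tree with $O(w)$ pivots. Both sides have measure at least a constant $\gamma>0$. Each edge $e$ between $A$ and $B$ has a chosen endpoint $v_e$ and a pivot $p(e)$ at distance $O(\tau_{p(e)})$ from $v_e$, and
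$$\sum_{e\text{ between }A,B}\phi_e\,\tau_{p(e)}=O(\phi(E)/w).\tag{1}$$

- $\mathtt{Split}(P,\nu)$: Apply $\mathtt{Cut}$ to the weights $\phi$ of the piece $P$. The child $P_A$ receives the depots and terminals located in $A$, and one new terminal for each pivot. The same holds for $P_B$.

  An edge inside one side belongs to that side. A crossing edge $e$ belongs to the side not containing $v_e$. For any weights $\psi$, let
  $$\kappa(\psi)=\frac1w\sum_{e\text{ between }A,B}\psi_e\tau_{p(e)}.$$
  Define $\psi_A$ as the sum of three terms, and $\psi_B$ likewise:
  - $\psi$ on the edges belonging to $A$;
  - weight $\psi_e$ along a fixed shortest path from $v_e$ to $p(e)$, for each crossing edge $e$;
  - weight $2\kappa(\psi)/\tau_p$ along a fixed shortest path from $p$ to its parent, for each non-root pivot $p$.

  The children get the weights $\phi_A$ and $\phi_B$. Once the cut is fixed, $\psi_A$ and $\psi_B$ are linear in $\psi$.

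- $\mathtt{Decompose}(\phi)$: Start from the piece with all depots, no terminals and weights $\phi$. Split until every piece has at most one depot.

  The *age* $a$ of a terminal is the number of splits since its creation. Let $\lambda=1+\gamma/3$. The *size* of a terminal is $\lambda^a$, or $w\lambda^a$ if it comes from the root of a pivot tree. The size of a vertex is the total size of its terminals, truncated at $w$. Let $\omega(P)$ be the total size of all vertices.

  If $P$ has even depth and $\omega(P)\ge2w$, take $\nu$ proportional to the vertex sizes. Otherwise take $\nu$ uniform on the depots of $P$.

The number of depots falls by a factor $1-\gamma$ in every two levels. A decomposition therefore has depth $O(\log n)$ and $O(n\log n)$ pieces.

**Efficient implementation of the table.** A *state* of $P$ is an integer vector on the vertices, giving the net demand of one type that $P$ delivers to its terminals. The set $\mathcal S(P)$ consists of the integer vectors, zero away from the terminals, that can be formed as follows.

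- At each vertex of size $w$, choose any integer in $[-3DN,3DN]$.
- Group the terminals at the other vertices by age. For each age, choose a power of two $\hat\kappa$ between $(wDN)^{-c_1}$ and $(wDN)^{c_1}$, and integers $q_p$ with $\sum_p|q_p|\le c_1w$. Terminal $p$ contributes $q_p\hat\kappa/\tau_p$ at its vertex.

Here $c_1$ is a sufficiently large constant.

For a vector $z$, let $\|z\|$ be the least cost of a flow in $H$ with net outflow $z$. It is infinite unless $z$ sums to zero. For $z=(z^1,\dots,z^m)\in\mathcal S(P)^m$ we compute a value $T(P,z,k')$. At a leaf with depot $v$,
$$T(P,z,k')=\min_u\Big\{G_v(u,k')+\sum_t\big\|(d^t_v-u^t)\mathbf 1_v-z^t\big\|\Big\}.$$
At a leaf without a depot, the value is $\sum_t\|z^t\|$ for $k'=0$ and infinite otherwise. At any other piece,
$$T(P,z,k')=\min\big\{T(P_A,z_A,k_A)+T(P_B,z_B,k_B):\ z_A+z_B=z,\ k_A+k_B=k'\big\}.$$

We compute this table for each of the polynomially many decompositions of Lemma 3.7. From the best root entry with $z=0$ and $k'\le k$ we read off the loads, and we assign the demand in $H_0$ by minimum cost flow. The output is the cheapest solution found over all decompositions and all guesses of $L$.

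## 3 Analysis

Most of the work is the implementation of $\mathtt{Cut}$. We use the following form of the theorem of Klein, Plotkin and Rao [14]. There is a constant $c=c(r)$ such that, given a $K_r$-minor-free graph and an integer $\rho\ge1$, one can compute $c$ partitions of its vertices in polynomial time with two properties. Every part has diameter at most $c\rho$, measured in the whole graph. Every ball of radius $\rho$ lies inside a part of some partition. (Run their breadth-first chopping with each of three evenly spaced offsets in every round.)

**Lemma 3.1** *Given such a graph, an integer $\rho\ge1$ and vertex weights of total $W$, one can compute $c$ families, each consisting of disjoint connected sets of diameter at most $2c\rho$, with the following properties. Every ball of radius $\rho$ lies in one of the sets. The endpoints of the edges that leave some set have total weight at most $2cW/\rho$.*

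**Proof.** Take the partitions for radius $2\rho$. In one partition, let $g(v)$ be the distance from $v$ to the complement of its part. Choose $\theta\in\{1,\dots,\rho\}$ so that the vertices with $g\in\{\theta,\theta+1\}$ have weight at most $2W/\rho$. Let the family consist of the components of $\{g>\theta\}$.

Each component lies in one part, and an edge leaving it has endpoint values $\theta+1$ and $\theta$. If the ball of radius $2\rho$ around $v$ lies in a part, then $g>\rho$ on the ball of radius $\rho$ around $v$. ∎

**Separators in a hierarchy.** A *hierarchy* on a connected graph $\Gamma$ is a rooted tree of connected vertex sets, called members. The root is the whole vertex set, the children of a member partition it, and the leaves are single vertices. A member may have just one child.

Each member $X$ has a weight $a(X)\ge0$. The *price* of a vertex set is the total weight of the members that meet it. We say that $X$ is *exposed* in $Y$ if $X=Y$, or if $X$ is a descendant of $Y$ with a neighbour outside $Y$. The *area* of the hierarchy is
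$$\sum_{X\text{ exposed in }Y}a(X)a(Y).$$

Let $\delta=1/(12r^2)$. Given a probability measure $\nu$, call a vertex set $Z$ *balanced* if every component of $\Gamma-Z$ has measure at most $1-\delta$.

The next proof grows branch sets in the manner of Alon, Seymour and Thomas [1]. It then builds a minor from random paths of low congestion, an idea used by Biswal, Lee and Rao [5] and, for families of connected sets, by Lee [16].

**Lemma 3.2** *Suppose that $\Gamma$ has no $K_r$ minor, the area is at most $s^2$, and every root-to-leaf path has weight at most $s$, where $s\ge1$. Then a balanced set of price $O(s)$ can be found in polynomial time.*

**Proof.** We may assume that $\nu(v)<\delta$ for all $v$, since otherwise $\{v\}$ is balanced. Let $\beta_r$ be a large constant multiple of $s$, and let $\beta_i=2\beta_{i+1}/\delta$. We run $r$ phases and stop as soon as we find a balanced set. Before phase $i$ we have the following.

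- A connected set $\Omega$ with $\nu(\Omega)>1-\delta$.
- A set $Z$ of price at most $\beta_1+\dots+\beta_{i-1}$ that contains an endpoint of every edge leaving $\Omega$.
- A family of weighted connected subsets of $\Omega$, called *regions*. Each region is labelled by a member containing it. The regions labelled $X$ have total weight at most $2^{i-1}a(X)$. Every member contained in $\Omega$ is a region, with its own label and weight.

Initially $\Omega$ is the whole graph, $Z$ is empty, and the regions are the members.

For $Z'\subseteq\Omega$, let $\pi(Z')$ be the weight of the regions meeting $Z'$. A member that meets $Z'$ and is not contained in $\Omega$ contains an edge leaving $\Omega$, so it already meets $Z$. Hence adding $Z'$ to $Z$ raises the price by at most $\pi(Z')$.

*Growing a branch set.* During the phase we maintain a set $R\subseteq\Omega$ with $\nu(R)<\delta$, and a set $Z'\subseteq\Omega\setminus R$ that contains all neighbours of $R$ in $\Omega$ and has $\pi(Z')\le\beta_i$. We also keep a vertex $y\in Z'$ such that $T=R\cup\{y\}$ is connected. We start with $R=\emptyset$ and $Z'=\{y\}$ for any $y\in\Omega$, so that $\pi(Z')\le2^rs\le\beta_i$.

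Form the following network. Each vertex $v\in\Omega\setminus T$ has supply $\nu(v)$ and can send it to any region containing $v$. A region has capacity equal to its weight divided by $\beta_i$. Flow can pass between two regions that intersect or are joined by an edge. Regions that meet $T$ or contain a neighbour of $T$ are joined to the sink.

Suppose that the maximum flow is less than $\nu(\Omega\setminus T)-\delta$. Remove a minimum cut, which consists of supplies and regions. Let $R'$ be the union of $T$ and the remaining regions that can still reach the sink. This set is connected. Let $Z''$ be its set of neighbours in $\Omega\setminus R'$.

Every region meeting $Z''$ belongs to the cut, since otherwise it could reach the sink. Thus $\pi(Z'')\le\beta_i$. All supplies in $R'\setminus T$ also belong to the cut, so $\nu(\Omega\setminus R')>\delta$. In particular, $Z''$ is non-empty.

Every edge leaving $R'$ has an endpoint in $Z\cup Z''$. So if $\nu(R')\ge\delta$, then $Z\cup Z''$ is balanced and we stop. Otherwise we continue with $R'$, $Z''$ and any $y\in Z''$. The set $R$ grows at each such step.

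*Ending the phase.* Eventually the flow has value at least $\nu(\Omega\setminus T)-\delta>1-4\delta$. Put $T_i=T$ and $Z_i=Z'$.

Decompose the flow into paths. Each path gives a walk in $\Gamma$ that begins at its supply vertex and has one segment inside each successive region. End the walk when it first reaches a neighbour of $T_i$. Make each of its segments a new region, with the label of the region it came from and with weight $\beta_i$ times the flow on the path. By the capacity constraints, the weight of each label at most doubles.

Add $Z_i$ to $Z$. If $Z$ is not balanced, the large component of $\Gamma-Z$ lies in $\Omega\setminus T_i$. Replace $\Omega$ by the component of $\Omega\setminus T_i$ containing it, and discard the regions not contained in the new $\Omega$. Every edge from the new $\Omega$ to $T_i$ has an endpoint in $Z_i$, so the invariants hold. The number of regions grows polynomially in each of the constantly many phases.

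*The procedure must stop.* Suppose that all $r$ phases finish. The sets $T_i$ are disjoint from one another and from the final $\Omega$. Say that a walk *survives* if it lies in the final $\Omega$.

Among the walks of phase $i$, those starting outside the final $\Omega$ carry flow less than $\delta$. Any other walk that fails to survive meets some $Z_j$ with $j>i$ while its segments are still regions. Such walks carry flow at most $\sum_{j>i}\beta_j/\beta_i\le\delta$. The surviving walks of each phase therefore carry flow more than $1-6\delta$.

Draw $v_1,\dots,v_r$ independently from $\nu$. For each $v_l$ and each phase, draw a surviving walk from $v_l$ with probability equal to its flow divided by $\nu(v_l)$, and fail with the remaining probability. The probability of any failure is less than $6\delta r^2=1/2$. Each drawn walk uses the label $X$ with probability at most $g\,a(X)$, where $g=2^r/\beta_r$.

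Consider two walks drawn for different indices $l$. They are independent. Suppose that they intersect, and let $Y$ be a highest member that is a label of one walk and meets the other. Say that $Y$ is a label of the second walk.

Either the first walk starts in $Y$, or it has a vertex in $Y$ with a neighbour outside $Y$. In the latter case, let $X$ be the label of a segment of the first walk through that vertex. The member $X$ is not a proper ancestor of $Y$, since it would then meet the second walk and contradict the choice of $Y$. Hence $X$ is exposed in $Y$.

Since $\sum_Y\nu(Y)a(Y)\le s$, the two walks intersect with probability at most $2(gs+g^2s^2)$. This is below $1/r^4$ when $\beta_r/s$ is large enough, and there are fewer than $r^4/2$ pairs.

So with positive probability we obtain $r$ disjoint connected subsets of $\Omega$, each adjacent to every $T_i$. These form a $K_{r,r}$ minor, which contains a $K_r$ minor. This is a contradiction. ∎

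**The hierarchy of a measure.** Let $\phi,\nu$ be the input of $\mathtt{Cut}$. Define a probability measure
$$\mu(v)=\frac{\nu(v)}2+\frac{\sum_{e\ni v}\phi_e}{4\phi(E)},$$
or $\mu=\nu$ if $\phi=0$. Put $\eta=1/w^2$. We construct a hierarchy of area $O(w^2)$ whose internal members will serve as pivots. The *rim* of a set consists of its vertices that have a neighbour outside it.

*Heights.* Let $t(v)$ be the least integer radius of a ball around $v$ with $\mu$-measure at least $\eta$. As in the greedy rule of Mettu and Plaxton [18], scan the vertices by increasing $t$, and make $v$ a *centre* if its ball is disjoint from the balls of the earlier centres. There are at most $w^2$ centres. Define the height
$$h(v)=\min_{\text{centres }p}\big(\mathrm{dist}(v,p)+t(p)\big).$$

Then $t(v)\le h(v)\le3t(v)$, and the heights of neighbours differ by at most one. Each $v$ is joined to a centre by a path of length at most $h(v)$ on which all heights are at most $h(v)$. The vertices of height zero are those with $\mu(v)\ge\eta$. We call them *heavy*.

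Let $\Lambda\ge2(32c^2+1)$ be a constant power of two, and let $J=\lceil\log_\Lambda 3N\rceil$. Put $h_0=0$. For $1\le j\le J$, choose an integer $h_j\in[\Lambda^j,2\Lambda^j)$ minimizing the measure of the vertices of height $h_j$ or $h_j+1$. By averaging,
$$\sum_{j\ge1}\Lambda^j\,\mu\big(h\in\{h_j,h_j+1\}\big)\le2.\tag{2}$$
Let $U_j=\{h\le h_j\}$ and $L_j=U_j\setminus U_{j-1}$. The set $U_J$ contains all vertices.

*Clusters and cells.* We partition each $U_j$ into connected *clusters* of level $j$, and each $L_j$ into connected *cells* of level $j$. A cluster of level $j\ge1$ will be a union of clusters of level $j-1$ and cells of level $j$, which are its children. The clusters of level $0$ are the heavy vertices. The weights are
$$
a(X)=\begin{cases}
1+\lceil\log_2(\mu(v)/\eta)\rceil & X=\{v\}\text{ is a cluster of level }0,\\
\min\{1,\ \Lambda^j\mu(\mathrm{rim}\,X)/\eta\} & X\text{ is a cell of level }j,\\
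1 & X\text{ is a cluster of level at least }1.
\end{cases}
$$
For a cluster $Y$, let $b(Y)\ge1$ be the total weight of the members exposed in $Y$.

For $j=1,\dots,J$, we perform three steps in each component $Q$ of $H[U_j]$.

1. *Groups.* Start with the clusters of level $j-1$ in $Q$ as the groups. Apply Lemma 3.1 to $H[Q]$ with radius $2\Lambda^j$ and with $\mu$ restricted to $L_j$. Process the resulting sets family by family. If a set contains an assigned vertex, attach each component of its unassigned part to the group of an adjacent assigned vertex of the set. If it has no assigned vertex but contains a centre, make it a new group. Otherwise skip it. This attachment rule comes from Englert et al. [12].

2. *Cells.* Apply Lemma 3.1 again, with radius $\lfloor\Lambda^{j-1}/(16c)\rfloor$. Delete all edges that leave a set of either application. The cells are the remaining components of $L_j\cap Q$. If the radius is zero, the cells are single vertices.

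3. *Clusters.* Contract the groups. Give a group grown from a cluster $Y$ the weight $b(Y)$, and give a new group the weight $1$. Apply Lemma 3.1 to the contracted graph with radius $16c$, and delete the edges leaving its sets. The remaining components are the clusters of level $j$.

Step 1 assigns every vertex, because some set contains its path to a centre. Consider an edge inside $L_j$ between different groups. It leaves the set whose processing first assigned one of its endpoints. Hence each cell lies in one group, as required.

A cell of level $j$ has diameter at most $\Lambda^{j-1}/8$, and its vertices satisfy $t\ge\Lambda^{j-1}/3$. If $\Delta_j$ bounds the diameters of the clusters of level $j$, then
$$\Delta_j\le(32c^2+1)\big(\Delta_{j-1}+O(\Lambda^j)\big).$$
The choice of $\Lambda$ gives $\Delta_j=O(\Lambda^j)$.

A rim vertex of a cell of level $j$ is an endpoint of an edge deleted in Step 2, or has height $h_j$ or $h_{j-1}+1$. The only exception is when the radius in Step 2 is zero, and then $\Lambda^j=O(1)$. Lemma 3.1 and (2) therefore give
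$$\sum_{\text{cells }X}a(X)=O(1/\eta)=O(w^2).\tag{3}$$

*Pruning.* Let $\alpha(Q)$ be the total weight of the level $j$ cells in a component $Q$ of level $j\ge1$. Call $Q$ *isolated* if it has only one group and $\alpha(Q)<1$. It is then a cluster, and
$$\Lambda^j\mu(\mathrm{rim}\,Q)\le\eta.\tag{4}$$
Add the whole graph as an isolated cluster of level $J+1$.

Let $Q_0$ be an isolated cluster of lowest level with $\nu(Q_0)>1/2$. Keep only the subtree rooted at $Q_0$, and delete the proper descendants of every other isolated cluster. The leaves are now cells, heavy vertices and isolated clusters with $\nu$-measure at most $1/2$. Contracting the leaves in $H[Q_0]$ gives a $K_r$-minor-free graph $\Gamma$ with a hierarchy.

**Lemma 3.3** *This hierarchy has area $O(w^2)$, and every root-to-leaf path has weight $O(w)$.*

**Proof.** A path has weight $O(\log N+\log w)=O(w)$.

The area is the sum, over members $Y$, of $a(Y)$ times the weight exposed in $Y$. The cells contribute $O(w^2)$ by (3). The heavy vertices contribute $O(w^2)$, because $a(\{v\})^2=O(\mu(v)/\eta)$. The root contributes $1$. It remains to bound the sum of $b(Y)$ over the other clusters. Pruning does not increase these values.

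For a component $Q$ of level $j$, let $\sigma(Q)$ be the sum of $b(Y)$ over its clusters of level $j$. For $j\ge1$, let $W(Q)$ be the total weight of its groups. Then $W(Q)$ is at most the sum of $\sigma(Q')$ over the components $Q'$ of level $j-1$ inside $Q$, plus the number of centres in $L_j\cap Q$.

Suppose that $Q$ has at least two groups. The groups incident to an edge deleted in Step 3 have weight at most $W(Q)/8$. Any group that forms a cluster by itself is one of these. Since groups have weight at least $1$, there are at most $W(Q)/8+W(Q)/2$ clusters.

Let $Y$ be one of these clusters, and let $X$ be a member of lower level that is exposed in $Y$. Then $X$ is exposed in the cluster $Y'$ of level $j-1$ containing it. All neighbours of $Y'$ lie in $Q$, so the group of $Y'$ is incident to a deleted edge. Such members $X$ therefore contribute at most $W(Q)/8$ to $\sigma(Q)$. It follows that
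$$\sigma(Q)\le\tfrac34W(Q)+\alpha(Q).$$

If $Q$ has one group, no member of lower level is exposed in it, and $\sigma(Q)\le1+\alpha(Q)$. This is at most $2\alpha(Q)$ if $Q$ is not isolated, and at most $2$ if it is.

Let $\Sigma$ be the sum of $\sigma(Q)$ over the components below $Q_0$ that remain after pruning. The isolated ones are disjoint and each contains a centre, so there are at most $w^2$ of them. Level $0$ contributes $O(w^2)$. Adding the inequalities and using (3) gives $\Sigma\le\frac34\Sigma+O(w^2)$. ∎

**Lemma 3.4** *The operation $\mathtt{Cut}$ can be implemented in polynomial time, with $\gamma=\delta/2$.*

**Proof.** Apply Lemma 3.2 to $\Gamma$, with $\nu$ conditioned on $Q_0$. By Lemma 3.3, it gives a balanced set $Z$ of leaves with price $O(w)$.

Partition the vertices of $H$ into the complement of $Q_0$, the individual leaves in $Z$, and the components of $\Gamma-Z$. A cell has $\nu$-measure less than $2\eta$, so every part has measure at most $1-\delta$. Some union $A$ of parts thus has measure in $[\delta,1-\delta]$: take one part of measure at least $\delta$ if there is one, and otherwise add parts greedily. Every edge leaving $A$ has an endpoint in the rim of $Q_0$ or of a leaf in $Z$.

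Call a cell of $Z$ *expensive* if its weight is $1$. There are $O(w)$ expensive cells. For one of level $j$, consider the balls around one of its vertices with integer radii from $\lfloor\Lambda^{j-1}/8\rfloor$ to $\lfloor\Lambda^{j-1}/4\rfloor$. Each contains the cell and has $\mu$-measure less than $\eta$. Their rims are disjoint, so one has a rim of measure at most $8\eta/\Lambda^{j-1}$. Add that ball to $A$.

These additions raise $\nu(A)$ by $O(w\eta)\le\delta/2$. Let $B$ be the complement of $A$. Every crossing edge $e$ now has an endpoint $v_e$ in the rim of $Q_0$, of an added ball, or of a leaf in $Z$ other than an expensive cell.

Create a pivot for $Q_0$ and for each cluster of level $j\ge1$ in the hierarchy that meets $Z$. A cluster of level $j$ gives a pivot of scale $\Lambda^j$, located at any of its vertices. For each heavy vertex $v\in Z$, hang below its parent a path of $a(\{v\})$ pivots, all located at $v$, with scales $1,1/\Lambda,1/\Lambda^2,\dots$. This is a pivot tree with $O(w)$ pivots.

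Assign the rims to pivots as follows. In each case we bound the scale of the pivot times the $\mu$-measure of the rim.

- The rim of an inexpensive cell $X$ goes to its parent. The product is $\eta\,a(X)$.
- The rim of an added ball goes to the parent of its cell. The product is $O(\eta)$.
- The rim of an isolated cluster, including $Q_0$, goes to its own pivot. The product is at most $\eta$ by (4).
- A heavy vertex goes to the last pivot on its path. The product is at most $\eta$.

Each rim is within distance $O(\tau_p)$ of its pivot $p$, and the products sum to $O(w\eta)=O(1/w)$. The edges at a vertex $v$ have total weight at most $4\phi(E)\mu(v)$, which gives (1). ∎

**Rerouting through the pivots.** We now divide a flow between the two children of a piece. Only the amounts at the pivots are rounded. The remainders are carried up the pivot tree, so no load changes.

**Lemma 3.5** *Consider a split, and an integer flow $f$ with net outflow $s$ and $|f|\le\psi$. There is an integer flow $f_A$, and there are integers $y_p$ placed at the pivots, such that:*

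- *$f_A$ has net outflow $s|_A-y$, and $f_B=f-f_A$ has net outflow $s|_B+y$;*
- *$|f_A|\le\psi_A$ and $|f_B|\le\psi_B$;*
- *at the non-root pivots, $y_p=q_p\hat\kappa/\tau_p$ for a power of two $\hat\kappa$ and integers $q_p$ with $\sum_p|q_p|=O(w)$.*

*If $\psi(E)\le2DN$, then $\hat\kappa$ lies in the range allowed for states.*

**Proof.** Start with $f$ on the edges belonging to $A$. For each crossing edge $e$, take the signed amount that $f$ sends from $A$ to $B$ on $e$, and send it from $v_e$ to $p(e)$. Let $g_p$ be the total received by $p$.

If $\kappa(|f|)=0$, take $y=0$ and $\hat\kappa=1$. Otherwise let $\hat\kappa$ be the power of two in $[\kappa(|f|),2\kappa(|f|))$. All scales lie between $w^{-O(1)}$ and $O(N)$, which gives the claim about its range.

Process the pivots from the leaves upward. A non-root pivot $p$ rounds the amount it holds towards zero, to a multiple $y_p$ of $\hat\kappa/\tau_p$, and sends the remainder to its parent. The root keeps all that it holds. Amounts remain integral, since $\hat\kappa/\tau_p$ is a power of two.

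The remainder sent by $p$ is smaller than $2\kappa(\psi)/\tau_p$ in absolute value. This proves the first two claims. Each child of $p$ sends less than $\Lambda\hat\kappa/\tau_p$, so
$$\sum_p|q_p|\le\sum_p\frac{|g_p|\tau_p}{\hat\kappa}+\Lambda\cdot(\text{number of pivots})\le w+O(w).\qquad∎$$

**Lemma 3.6** *Every piece has $2^{O(w)}$ states, and they can be listed in that time.*

**Proof.** A split creates terminals of total size $O(w)$, so each child $P'$ of $P$ has $\omega(P')\le\lambda\omega(P)+O(w)$. If $P$ has even depth and $\omega(P)\ge2w$, each grandchild has total size at most $\lambda^2(1-\gamma)\omega(P)+O(w)$. Since $\lambda^2(1-\gamma)<1$, induction gives $\omega(P)=O(w)$ for all pieces.

There are therefore $O(1)$ vertices of size $w$. They have $(DN)^{O(1)}=2^{O(w)}$ choices in total.

The terminals at the other vertices have $O(\log w)$ different ages, and the number $n_a$ of age $a$ is $O(w/\lambda^a)$. For one age there are $O(w)$ choices of $\hat\kappa$. The number of choices of the integers $q_p$ is at most
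$$2^{n_a}\binom{c_1w+n_a}{n_a}=2^{O(\sqrt{wn_a})}=2^{O(w\lambda^{-a/2})}.$$
The product over all ages is $w^{O(\log w)}2^{O(w)}=2^{O(w)}$. ∎

**Choosing the decompositions.** Fix a decomposition. Start with any weights $\psi$ at the root, and pass them down by the maps $\psi\mapsto\psi_A,\psi_B$. These maps are linear, and
$$\psi(E)\le\psi_A(E)+\psi_B(E)\le\psi(E)+O(w\,\kappa(\psi)).\tag{5}$$
So the total weight at the leaves equals $\sum_e(1+\xi_e)\psi_e$, for computable coefficients $\xi_e\ge0$ that depend only on the decomposition.

We would like to build the decomposition from the flow of $S^*$, which is unknown. We use multiplicative weights instead, as Charikar et al. [7] do for tree embeddings.

**Lemma 3.7** *In polynomial time one can compute a list of decompositions such that, for every $\psi\ge0$, one of them has total leaf weight at most $(1+\epsilon)\psi(E)$.*

**Proof.** In $\mathtt{Decompose}(\phi)$, each level multiplies the total weight of $\phi$ by at most $1+O(1/w)$, by (1) and (5). The depth is $O(\log n)$. For large enough $c_0$ we therefore have $\sum_e\xi_e\phi_e\le(\epsilon/4)\phi(E)$.

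Let $M=|E|$, which we may assume is positive, and start with $y_e=1$ for all edges. In each round, run $\mathtt{Decompose}$ with
$$\phi_e=\frac{y_e}{\sum_{e'}y_{e'}}+\frac1M,$$
and then multiply $y_e$ by $1+\xi_e/M$. Since $\phi(E)=2$, we have $\xi_e\le M$, and $\sum_ey_e$ grows by a factor of at most $1+\epsilon/(2M)$.

After $I$ rounds, let $\bar\xi_e$ be the average value of $\xi_e$. Using $1+x\ge2^x$ on $[0,1]$, we get
$$2^{I\bar\xi_e/M}\le y_e\le M\exp\big(I\epsilon/(2M)\big).$$
For $I=\lceil4M\log_2(2M)/\epsilon\rceil$ this gives $\bar\xi_e\le\epsilon/4+\epsilon/(2\ln2)<\epsilon$ for every edge. The lemma follows by averaging over the rounds.

The coefficients $\xi_e$ depend on $\phi$ only through the cuts chosen, so all numbers have polynomial bit length. ∎

Lemmas 3.4 to 3.7 give the main result.

**Theorem 3.8** *Fix $r$ and $m$, and let $0<\epsilon\le1$. Consider a feasible instance on a $K_r$-minor-free graph with $n$ vertices, $m$ types of integer demand of total $D$, arbitrary cost functions, and a limit $k$ on the number of facilities used. In deterministic time $n^{O(1/\epsilon)}D^{O(1)}$ one can find a feasible solution $S$ such that*
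$$C_f(S)+C_s(S)\le C_f(S^*)+(1+\epsilon)\,C_s(S^*)$$
*for every feasible solution $S^*$.*

**Proof.** By Lemmas 3.4, 3.6 and 3.7, the running time is $2^{O(w)}=n^{O(1/\epsilon)}D^{O(1)}$.

Consider a finite root entry with $z=0$. The states at its leaves sum to zero. Adding the flows at the leaves therefore gives, for each type, a flow from the demands to the chosen loads. So the entry yields a feasible solution whose cost, with rounded lengths, is at most the value of the entry.

Now fix $S^*$ and the correct guess of $L$. Route the assignments of type $t$ in $S^*$ along shortest paths of $H$, obtaining an integer flow $f^t$. Put $\psi=\sum_t|f^t|$, so that $\psi(E)\le DN$. Take the decomposition that Lemma 3.7 provides for $\psi$.

Apply Lemma 3.5 from the root downward, separately to each type, starting with the weights $|f^t|$. The new terminals of $P_A$ get the values $y_p$, and those of $P_B$ get $-y_p$. Old terminals keep their values. Each piece then has a flow whose net outflow is demand minus load at its depots, minus its vector of terminal values. The terminal vectors of two children add up to that of their parent.

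By (5), the weights in every piece total at most $(1+\epsilon)\psi(E)\le2DN$. So each coordinate of a terminal vector is at most $D+2DN\le3DN$ in absolute value. Root pivots always lie at vertices of size $w$. Together with Lemma 3.5, this shows that every terminal vector is a state.

The table therefore considers the loads of $S^*$, at a service cost of at most $(1+\epsilon)\psi(E)$ units. This is at most $(1+\epsilon)C_s(S^*)$.

Finally, each unit of demand travels along fewer than $n$ edges of $H_0$. Undoing the rounding of lengths adds at most $\epsilon L\le\epsilon C_s(S^*)$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

Taking the cost functions of Section 1.2 gives the following.

**Theorem 3.9** *On graphs excluding a fixed minor, with unit-demand clients, each of the following problems has a deterministic polynomial-time approximation scheme that violates no constraint:*

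- *universal facility location, with or without monotone costs;*
- *$k$-median and facility location with non-uniform hard capacities and lower bounds;*
- *fair $k$-median with a fixed number of groups, with or without such bounds.*

The overall plan, routing through a few points on each cut and then filling in a table, goes back to the portal method of Arora, Raghavan and Rao [2]. The use of pivots for hard capacities goes back to Pál, Tardos and Wexler [19]. The fairness constraints include those of Bera et al. [4] when the number of groups is fixed.
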